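# General Lower Bounds on the Log Partition Function that Reach the Parisi Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct lower bounds on the log partition function of a Boltzmann machine that are polynomials in the weights. They hold for every network, grow in proportion to its size, and take $\mathcal O(N^3)$ operations at any fixed order. Their leading term is given by a variational formula that applies to any spectrum of the weight matrix. For the Sherrington-Kirkpatrick model without thresholds, the bounds converge to the exact free energy as the order grows. Given a recent theorem on the support of the Parisi measure, this holds at every temperature. It follows that the Parisi formula is a lower bound for all deterministic weight matrices that pass a simple test.

## 1 INTRODUCTION

The mean field approximation is a lower bound on $\log Z$, but on frustrated networks it misses a fixed amount per neuron. The TAP correction (Thouless et al., 1977) can recover that amount, but is not a bound. The aim of this article is to find expressions of fixed order that are bounds for every network and have an arbitrarily small error per neuron on the standard benchmark, the Sherrington-Kirkpatrick (SK) model.

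In (Leisink and Kappen, 2002) bounds of any order are obtained from polynomials below the exponential function, and are evaluated as sums over small graphs. These polynomials bound $Z$ itself, which limits their use for large networks. For the SK model with a uniform reference distribution, Gauss quadrature matches any fixed number of moments of the energy by a variable of size $\mathcal O(\sqrt N)$. A fixed order therefore gains only $\mathcal O(\sqrt N)$ in $\log Z$. We use graph sums to bound $\log Z$ directly.

Deterministic algorithms for the free energy are known at high temperature, for typical random weights (Bencs et al., 2025) or under a spectral condition (Montanari and Ren, 2026). At low temperature, the algorithm of (Montanari, 2019) finds near ground states and TAP solutions of the SK model. Reading such a solution as a free energy relies on the randomness of the weights. The inequality below needs no randomness, and appears to be the first efficient certificate of its kind in the spin glass phase. At low temperature, matching upper certificates are believed not to exist (Bandeira et al., 2020).

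Several ideas are borrowed. Building a state from martingale increments, and the associated control problem, come from (Montanari, 2019) and (El Alaoui et al., 2021). Shaping the increments by a resolvent and analysing them by free probability is due to (Jekel et al., 2025), for Gaussian weights. Our entropy estimate is modelled on stochastic localization (Eldan, 2020; El Alaoui et al., 2022). Universality of message passing for nearly deterministic matrices, under stronger assumptions than ours, is shown in (Dudeja et al., 2023) and (Wang et al., 2024).

In section 2 we state the bounds, and in section 3 we prove them. In section 4 the variational parameters are optimized analytically, first at high temperature for a general spectrum and then for the SK model. Section 5 treats other networks and the limitations. Two technical proofs are in the appendix.

## 2 THE CLASS OF SIZE EXTENSIVE POLYNOMIAL BOUNDS

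A Boltzmann machine has a real symmetric $N\times N$ weight matrix $w$, thresholds $\theta$, and partition function

$$Z=\sum_{s\in\{\pm1\}^N}\exp\left(\tfrac12 s^Tws+\theta\cdot s\right).$$

Fix a compactly supported probability measure $\rho$ on $\mathbb R$, with moments $c_k=\int\lambda^k\,d\rho(\lambda)$. Define

$$D_K(w)=\sum_{k=1}^K\sum_{ij}\left((w^k)_{ij}-c_k\delta_{ij}\right)^4. \tag{1}$$

This is a linear combination of connected graph sums with at most $4K$ edges. It is additive over disconnected networks and can be computed with $K$ matrix multiplications.

The variational parameters are a process $\sigma_q$ and a measurable function $\phi_q(\lambda)$, for $q\in[0,1]$. The process is progressively measurable with respect to a Brownian motion $B$, and is unchanged under $B\to-B$. A bar denotes the average over $B$, or over $\lambda\sim\rho$. We call $(\sigma,\phi)$ *admissible* if $\int_0^1\sigma_q\,dB_q\in\{\pm1\}$ almost surely and, for almost every $q$,

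$$\overline{\sigma_q^2}=\overline{\phi_q^2}=1,\qquad \bar\sigma_q,\bar\phi_q\ge0,\qquad \bar\sigma_q^{\,2}+\bar\phi_q^{\,2}\ge1. \tag{2}$$

With $d_q=(\bar\sigma_q^{\,2}+\bar\phi_q^{\,2}-1)^{1/2}$, put

$$V(\rho)=\sup_{(\sigma,\phi)\text{ admissible}}\ \frac12\int_0^1\left(\overline{\lambda\phi_q^2}+\frac{d_q^2}{1-q}\right)dq. \tag{3}$$

The first term will be an energy and the second an entropy.

**Theorem 1.** *For every $\rho$ and $\varepsilon>0$ there are $K$ and $C$ such that, for all $N$, $w$ and $\theta$,*

$$\log Z\ \ge\ N\left(V(\rho)-\varepsilon\right)-C\,D_K(w). \tag{4}$$

Let $\rho_\beta$ be the semicircle law of variance $\beta^2$. Let $P(\beta)$ be the Parisi value, which is the limit of $N^{-1}\log Z$ in the SK model with weights of variance $\beta^2/N$ and $\theta=0$.

**Theorem 2.** *$V(\rho_\beta)=P(\beta)$ for every $\beta>0$.*

For $\beta>1$, theorem 2 uses the support theorem of (Lopatto, 2026), which is stated in section 4. Theorem 1 does not depend on it.

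The penalty in (4) is small in two basic ensembles.

*Rotated spectra.* Let $w=OAO^T$, with $O$ uniform on $SO(N)$. Here $A$ is diagonal, with entries in the support of $\rho$ whose empirical distribution tends to $\rho$. Each entry of $w^k$ is a Lipschitz function of $O$ with mean $\delta_{ij}\operatorname{tr}A^k/N$. By concentration on $SO(N)$ its fourth central moment is $\mathcal O(N^{-2})$. Hence $\mathbb ED_K=o(N)$.

*Independent weights.* Put weights $\beta g_{ij}/\sqrt\Delta$ on the edges of any $\Delta$-regular graph, with the $g_{ij}$ independent standard Gaussians or uniform signs. For $\rho=\rho_\beta$,

$$\mathbb ED_K=\mathcal O(N/\Delta). \tag{5}$$

This is Wigner's count. Up to $\mathcal O(N/\Delta)$, a family of walks contributes only if it covers a tree and uses each edge exactly twice. Four walks from $i$ to $j\ne i$ cannot do so. For $n$ closed walks at $i$ the count is $c_k^n$, so the diagonal terms in (1) cancel. The SK model is the case of the complete graph. On it, the right hand side of (4) is therefore $N(P(\beta)-\varepsilon)-\mathcal O(1)$ in probability.

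Call a sequence of deterministic machines *$\rho$-regular* if $D_K(w)=o(N)$ for every fixed $K$. Theorem 1 reduces to the following statement.

**Proposition 3.** *Along every $\rho$-regular sequence, $\liminf N^{-1}\log Z\ge V(\rho)$.*

To see the reduction, note first that rotated spectra supply a regular sequence of bounded norm, so $V(\rho)<\infty$. Next, there is a $K$ such that $D_K\le N/K$ implies $\log Z\ge N(V-\varepsilon)$. Otherwise the counterexamples for $K=1,2,\dots$ would form a regular sequence violating proposition 3. If instead $D_K>N/K$, Jensen's inequality gives

$$\log Z\ge\tfrac12\operatorname{tr}w\ge\tfrac12Nc_1-\tfrac12(N+D_K).$$

Thus (4) holds with $C=1+K(|V|+|c_1|+1)$.

## 3 A TRIAL DISTRIBUTION FOR ANY SPECTRUM

We prove proposition 3 by constructing a distribution of $s$ whose energy and entropy can be estimated. Fix a regular sequence and an admissible pair.

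### 3.1 Three kinds of matrices

For a random $N\times N$ matrix $X$, write

$$\tau(X)=\frac{\mathbb E\operatorname{tr}X}{N},\qquad |X|_p^p=\tau\big((X^TX)^{p/2}\big),\qquad [X]_p^p=\frac1N\mathbb E\sum_{ij}|X_{ij}|^p.$$

For $p\ge2$ we have $[X]_p\le|X|_p$, with equality at $p=2$. Let $\circ$ be the entrywise product. Both $|XY|_p$ and $|X\circ Y|_p$ are at most $|X|_{2p}|Y|_{2p}$ (Horn and Johnson, 1991).

We call $X$ *tame* if every $|X|_p$ stays bounded along the sequence. A tame matrix is *flat* if $[X]_4\to0$, and *negligible* if $|X|_2\to0$. The following rules are immediate.

- Sums, products, entrywise products and expectations of tame matrices are tame.
- A negligible matrix tends to zero in every $|\cdot|_p$, by interpolation. So it is flat, and its products with tame matrices are negligible.
- If $X$ is flat and $Y$ is tame, then $X\circ Y$ is negligible, since $|X\circ Y|_2\le[X]_4[Y]_4$. In particular the diagonal of $X$ is negligible, and $\tau(X)\to0$.

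Regularity gives $\tau(w^k)\to c_k$. So $w$ is tame, and $p(w)-\bar pI$ is flat for every polynomial $p$.

Choose $\Lambda$ with $\operatorname{supp}\rho\subset(-\Lambda,\Lambda)$. Split $w=w'+w''$, where $w''$ carries the eigenvalues outside $[-\Lambda,\Lambda]$. Then $w''$ is negligible, because $|w''|_2^2\le\Lambda^{2-2k}\tau(w^{2k})$ for every $k\ge1$.

### 3.2 Discrete parameters

Divide $[0,1]$ into $T$ intervals of length $\eta=1/T$, with $T$ a power of two. Let $g_1,\dots,g_T$ be the normalized increments of $B$. As $T\to\infty$ we can approximate $\sigma$ and $\phi$ in $L^2$ by step functions. On interval $j$ these are an even polynomial $\sigma_j(g_1,\dots,g_{j-1})$ and a polynomial $\phi_j(\lambda)$, both normalized to unit norm.

We may also assume that

$$\bar\sigma_j>0,\qquad\bar\phi_j>0,\qquad d_j^2:=\bar\sigma_j^{\,2}+\bar\phi_j^{\,2}-1>0. \tag{6}$$

Indeed, (2) says that the angles which $\sigma_q$ and $\phi_q$ make with the constant function $1$ add up to at most $\pi/2$. Rotate both $\sigma_j$ and $\phi_j$ towards $1$ by $1/T$ plus any excess of their sum of angles over $\pi/2$, stopping if $1$ is reached. This gives (6). The change vanishes in $L^2$, because the excess is bounded and tends to zero in measure.

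By Itô's isometry,

$$\mu_T:=\sqrt\eta\sum_j\sigma_jg_j\ \longrightarrow\ \int_0^1\sigma_q\,dB_q\in\{\pm1\}\quad\text{in }L^2. \tag{7}$$

### 3.3 The recursion

Let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors in $\mathbb R^N$. We construct vectors $z_j$, which are odd polynomials in $(\xi_1,\dots,\xi_j)$ and imitate $g_j$ at each neuron. Functions of vectors act entrywise. The induction hypothesis is:

**(H$_j$)** For every polynomial $F$, the matrix $\operatorname{diag}F(z_1,\dots,z_j)$ and the Jacobians $\partial F(z_1,\dots,z_j)/\partial\xi_l$ are tame. Moreover $\mathbb E\operatorname{diag}F(z_1,\dots,z_j)-\bar FI$ is negligible, where $\bar F=\mathbb EF(g_1,\dots,g_j)$.

This is trivial for $j=0$. Assume (H$_{j-1}$). A *diagonal letter* is a matrix $\operatorname{diag}F(z_1,\dots,z_{j-1})$ with $\bar F=0$. A *spectral letter* is a polynomial $p(w)$ with $\bar p=0$. A *word* is a product in which the two kinds of letter alternate.

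**Lemma 4.** *Every word containing a spectral letter is flat. Hence $\tau(U)\to0$ for every nonempty word $U$.*

The lemma is proved in the appendix. It says that $w$ is asymptotically free from the earlier iterates, although $w$ is deterministic and the iterates were computed from it.

Consider the letters

$$a=\operatorname{diag}\sigma_j(z_1,\dots,z_{j-1})/\bar\sigma_j-I,\qquad b=\phi_j(w)/\bar\phi_j-I.$$

Their limiting variances are $v_a=\bar\sigma_j^{-2}-1$ and $v_b=\bar\phi_j^{-2}-1$. By (6),

$$1-v_av_b=\frac{d_j^2}{\bar\sigma_j^{\,2}\bar\phi_j^{\,2}}>0.$$

For a word $U$ in $a$ and $b$, let $v(U)$ be the product of the variances of its letters. Define two sums, each truncated after the word of length $L$:

$$X=I+b+ba+bab+\cdots,\qquad Y=I+a+ab+aba+\cdots.$$

Such series expand the resolvent of a free sum (Haagerup, 1997). Let $\kappa_X$ and $\kappa_Y$ be the sums of $v(U)$ over their terms. As $L\to\infty$,

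$$\kappa_X\to\frac{1+v_b}{1-v_av_b}=\frac{\bar\sigma_j^{\,2}}{d_j^2},\qquad \kappa_Y\to\frac{1+v_a}{1-v_av_b}=\frac{\bar\phi_j^{\,2}}{d_j^2}. \tag{8}$$

We set

$$z_j=\kappa_X^{-1/2}X\xi_j,\qquad M_j=\bar\sigma_j\kappa_X^{-1/2}(I+a)X.$$

Then $M_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, and $M_j\xi_j$ is the entrywise product of $\sigma_j(z_1,\dots,z_{j-1})$ and $z_j$. Since $\sigma_j$ is even, $z_j$ is odd.

We now verify (H$_j$). Let $U,U'$ be terms of $X$. Reduce $UU'^T$ from the middle, using $a^2=v_aI+(a^2-v_aI)$ and $b^2=v_bI+(b^2-v_bI)$. The brackets are again letters. The result is $v(U)\delta_{UU'}I$ plus a combination of nonempty words. Each of these contains a spectral letter, because every nonempty term of $X$ starts with $b$. By lemma 4, $XX^T-\kappa_XI$ is flat.

Given the past, the entries of $z_j$ are therefore centered Gaussians, and the diagonal matrix of their variances differs from $I$ by a negligible matrix. Integrating over $\xi_j$ first and applying (H$_{j-1}$) proves both claims about $\operatorname{diag}F$.

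The Jacobian $\partial z_j/\partial\xi_j$ is a multiple of $X$. For $l<j$, the Jacobian $\partial z_j/\partial\xi_l$ is a combination of terms $U\operatorname{diag}(U'\xi_j)J$, where $U,U'$ are words and $J$ is a Jacobian of the diagonal of $a$. The middle factor is tame, since its entries are conditionally Gaussian with variances $(U'U'^T)_{ii}$. The chain rule completes (H$_j$).

We also need two traces. Passing to the limit along the sequence, and then letting $L\to\infty$, we claim that

$$\tau(M_j)\to d_j,\qquad\tau(M_j^TwM_j)\to\overline{\lambda\phi_j^2}. \tag{9}$$

The first follows from lemma 4 and (8).

For the second, the same reduction gives $\tau(U^TU')\to v(U)\delta_{UU'}$ for all words in $a$ and $b$. The matrices $(I+a)X$ and $(I+b)Y$ differ only in two words of length $L+1$. So their limiting norms $|\cdot|_2$ are bounded uniformly in $L$, and their limiting distance tends to zero with $L$. Since $\|w'\|\le\Lambda$ and $w''$ is negligible, we may replace one by the other.

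Every nonempty term of $Y$ starts with $a$. Hence $\tau(Y^Tp(w)Y)\to\bar p\,\kappa_Y$ for every polynomial $p$, by lemma 4 applied to $p-\bar p$. Taking $p=\lambda\phi_j^2/\bar\phi_j^{\,2}$ and using (8) proves (9).

### 3.4 Energy and entropy

Put $m_j=\sqrt\eta\sum_{l\le j}M_l\xi_l$ and $m=m_T$. Let $x$ be $m$ with its entries clipped to $[-1,1]$. Given $\xi$, draw independent spins $s_i$ with means $x_i$, and let $\nu$ be the resulting law of $s$. By oddness, $\mathbb Em=\mathbb Ex=\mathbb Es=0$. The Gibbs inequality gives

$$\log Z\ge\tfrac12\mathbb E\,s^Tws+\operatorname{Ent}(\nu). \tag{10}$$

By (H$_T$), the moments of $(z_1,\dots,z_T)$ at a uniformly chosen neuron converge to those of $(g_1,\dots,g_T)$. So the law of $m$ at that neuron converges to that of $\mu_T$, with all moments. Therefore $N^{-1}\mathbb E\|s-m\|^2$ has a limit $\delta_T^2$, independent of $L$. By (7), $\delta_T\to0$ as $T\to\infty$.

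*Energy.* Because $m_j$ is a martingale,

$$\mathbb E\,m^Twm=N\eta\sum_j\tau(M_j^TwM_j).$$

Replacing $m$ by $s$ changes the contribution of $w'$ by at most $2\Lambda\delta_TN+o(N)$.

For $w''$, the Gaussian Poincaré inequality gives $\mathbb E\,xx^T\preceq\mathbb E\,JJ^T$. Here $J$ is the Jacobian of $x$, which is that of $m$ with some rows set to zero. So $\mathbb E\,xx^T$ is tame. The same holds for $\mathbb E\,mm^T$, and for $\mathbb E\,ss^T$, which differs from $\mathbb E\,xx^T$ by a bounded diagonal. Thus $w''$ contributes $o(N)$ to both energies.

We take limits along the sequence, then in $L$, then in $T$. By (9),

$$\frac1{2N}\mathbb E\,s^Tws\ \longrightarrow\ \frac12\int_0^1\overline{\lambda\phi_q^2}\,dq. \tag{11}$$

*Entropy.* Fix a continuous function $\ell$ on $[0,1]$, and write $\ell_j=\ell(j\eta)$. Define

$$Q_s(\xi)=\exp\sum_j\left(\sqrt\eta\,\ell_j\,(s-m_{j-1})\cdot\xi_j-\tfrac12\eta\,\ell_j^2\|s-m_{j-1}\|^2\right).$$

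For each fixed $s$ its Gaussian average is one, as is seen by integrating out $\xi_T,\xi_{T-1},\dots$ in turn. Since $\Pr(s\mid\xi)\le1$, it follows that $\mathbb E[\nu(s)Q_s(\xi)]\le\sum_s\nu(s)=1$. Jensen's inequality gives $\operatorname{Ent}(\nu)\ge\mathbb E\log Q_s(\xi)$.

We have

$$\mathbb E\,(m-m_{j-1})\cdot\xi_j=N\sqrt\eta\,\tau(M_j),\qquad N^{-1}\mathbb E\|m-m_{j-1}\|^2\to1-(j-1)\eta.$$

Replacing $s$ by $m$ in the linear part of $\log Q_s$ costs $\mathbb E\,(s-m)\cdot\sqrt\eta\sum_j\ell_j\xi_j$. By Cauchy-Schwarz this is at most $N\delta_T\max|\ell|+o(N)$ in absolute value. In the quadratic part the cost is $\mathcal O(N\delta_T\max\ell^2)+o(N)$. With the same order of limits,

$$\liminf\frac{\operatorname{Ent}(\nu)}N\ge\int_0^1\left(\ell(q)\,d_q-\tfrac12\ell(q)^2(1-q)\right)dq. \tag{12}$$

The supremum over $\ell$ is $\frac12\int_0^1 d_q^2/(1-q)\,dq$. Equations (10), (11) and (12) prove proposition 3, and with it theorem 1. ∎

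## 4 OPTIMIZED BOUNDS

Let $G(z)=\int(z-\lambda)^{-1}d\rho$ for $z$ above the support of $\rho$. For $\chi$ in the range of $G$, let $R(\chi)=G^{-1}(\chi)-1/\chi$. Let $\phi^\chi$ be the unit vector in $L^2(\rho)$ proportional to $1/(z-\lambda)$, where $G(z)=\chi$. From $-G'(z)=\chi^2/(1-\chi^2R'(\chi))$ we get

$$\big(\overline{\phi^\chi}\big)^2=1-\chi^2R'(\chi),\qquad\overline{\lambda(\phi^\chi)^2}=R(\chi)+\chi R'(\chi). \tag{13}$$

### 4.1 The TAP correction as a bound

Suppose the parameters have been chosen on $[0,q_*]$, with $\int_0^{q_*}\sigma_q\,dB_q=\tanh y_0$. We continue them with the diffusion

$$dy_t=\tanh y_t\,dt+dW_t,\qquad t\ge0.$$

Then $d\tanh y_t=\operatorname{sech}^2y_t\,dW_t$. So $q(t)=\mathbb E\tanh^2y_t$ starts at $q_*$ and has derivative

$$S(t)=\mathbb E\operatorname{sech}^4y_t>0.$$

For the entropy $h(y)=\log2\cosh y-y\tanh y$, Itô's formula gives $\frac d{dt}\mathbb Eh(y_t)=-\frac12(1-q(t))$. Since $h$ is bounded, $q(t)\to1$, and

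$$\frac12\int_0^\infty(1-q(t))\,dt=\mathbb Eh(y_0).$$

We now use $q$ as time, so that $dB=\sqrt S\,dW$, and choose

$$\sigma_q=\operatorname{sech}^2y/\sqrt S,\qquad\phi_q=\phi^{1-q}.$$

By (13), $d_q^2=(1-q)^2\big(1/S-R'(1-q)\big)$. The continuation is therefore admissible if, for $t>0$,

$$1-q(t)\text{ is in the range of }G\quad\text{and}\quad R'(1-q(t))\,S(t)\le1. \tag{14}$$

In (3) the terms with $R'$ cancel, and $dq/S=dt$. The contribution of $[q_*,1]$ is

$$\mathbb Eh(y_0)+\frac12\int_0^{1-q_*}R(\chi)\,d\chi. \tag{15}$$

This is the mean field entropy plus the Onsager term.

**Theorem 5.** *Suppose that the range of $G$ contains $(0,1)$, and that $\chi R'(\chi)\le1$ on $(0,1)$. Then*

$$V(\rho)=\log2+\frac12\int_0^1R(\chi)\,d\chi. \tag{16}$$

*Proof.* Take $q_*=0$ and $y_0=0$. Condition (14) holds because $S\le\mathbb E\operatorname{sech}^2y_t=1-q$. So (15) gives the lower bound. For rotated spectra with $\theta=0$, the right hand side of (16) is the limit of $N^{-1}\log\mathbb EZ$ (Guionnet and Maïda, 2005). Averaging (4) over that ensemble and using Jensen's inequality gives the upper bound. ∎

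### 4.2 The SK model

We prove theorem 2. Averaging (4) over the SK model and using (5) gives $V(\rho_\beta)\le P(\beta)$.

For the semicircle law, $R(\chi)=\beta^2\chi$ on $(0,1/\beta)$. If $\beta\le1$, theorem 5 gives $V=\log2+\beta^2/4$. This is the annealed value, which is at least $P(\beta)$. From now on let $\beta>1$.

We recall the facts we need. For a distribution function $\gamma$ on $[0,1]$, let $\Phi$ solve

$$\Phi_q+\tfrac{\beta^2}2\left(\Phi_{xx}+\gamma\,\Phi_x^2\right)=0,\qquad\Phi(1,x)=\log2\cosh x.$$

The Parisi formula (Talagrand, 2006) states that

$$P(\beta)=\min_\gamma\left[\Phi(0,0)-\frac{\beta^2}2\int_0^1q\,\gamma(q)\,dq\right]. \tag{17}$$

The function $\Phi$ is even in $x$, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$. Its spatial derivatives are bounded and continuous, and $\Phi_x$ depends continuously, in the uniform norm, on $\gamma\in L^1$. Let

$$dx_q=\beta^2\gamma(q)\Phi_x(q,x_q)\,dq+\beta\,dB_q,\qquad x_0=0.$$

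Itô's formula applies and gives $d\Phi_x=\beta\Phi_{xx}\,dB$. For the minimizer, $\mathbb E\,\Phi_x(q,x_q)^2=q$ on the support of $d\gamma$ (Auffinger and Chen, 2015; Jagannath and Tobasco, 2016).

Finally we use the support theorem of (Lopatto, 2026): *for $\beta>1$, the support of the minimizing measure $d\gamma$ is an interval $[0,q_*]$ with $0<q_*<1$.* This is the property assumed at low temperature in (Montanari, 2019).

On $[0,q_*]$, differentiation of $\mathbb E\Phi_x^2=q$ gives $\beta^2\mathbb E\Phi_{xx}^2=1$. Put $\chi(q)=\mathbb E\Phi_{xx}(q,x_q)$ and choose

$$\sigma_q=\beta\Phi_{xx}(q,x_q),\qquad\phi_q=\phi^{\chi(q)}.$$

For $q>0$ the variable $\sigma_q$ is not constant, because $x_q$ has full support and $\Phi_x$ is bounded. Hence $\beta\chi(q)<1$ and $\phi_q$ is well defined. By (13), $d_q=0$, and this interval contributes $\beta^2\int_0^{q_*}\chi\,dq$ to (3).

Since $\gamma=1$ on $[q_*,1]$, we have $\Phi(q_*,x)=\log2\cosh x+\frac{\beta^2}2(1-q_*)$. So we can continue as in section 4.1, with $y_0=x_{q_*}$ and $\beta^2S(0)=1$. In the appendix we show that $S$ is nonincreasing. Thus $\beta^2S(t)\le1$, and $1-q(t)<1-q_*\le\sqrt{S(0)}=1/\beta$ for $t>0$. This is (14). We obtain

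$$V(\rho_\beta)\ge\beta^2\int_0^{q_*}\chi\,dq+\mathbb Eh(x_{q_*})+\frac{\beta^2}4(1-q_*)^2. \tag{18}$$

Itô's formula gives

$$\mathbb E\,\Phi(q_*,x_{q_*})=\Phi(0,0)+\frac{\beta^2}2\int_0^{q_*}q\gamma\,dq,\qquad \mathbb E\,x_{q_*}\tanh x_{q_*}=\beta^2\int_0^{q_*}(q\gamma+\chi)\,dq.$$

Substituting these in $\mathbb Eh(x_{q_*})$, the right hand side of (18) becomes

$$\Phi(0,0)-\frac{\beta^2}2\int_0^{q_*}q\gamma\,dq-\frac{\beta^2}4(1-q_*^2).$$

This is (17). ∎

## 5 APPLICABILITY TO OTHER NETWORKS

Theorems 1 and 2 give an extremal description of the Parisi formula: $P(\beta)$ is the smallest limiting value of $N^{-1}\log Z$ over all $\rho_\beta$-regular sequences of matrices. The statement is necessarily one sided. A ferromagnetic term of rank one and bounded norm preserves regularity and can raise the free energy. We give three further consequences.

*Limited independence.* The bound (4) has degree $4K$ in the weights, so (5) needs only $4K$-wise independence. Thus $\mathbb E\log Z\ge N(P(\beta)-\varepsilon)-\mathcal O(N/\Delta)$ on every $\Delta$-regular graph, even when the signs of the weights are generated from $\mathcal O(\log N)$ random bits.

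*Arbitrary signs.* Take a $\Delta$-regular graph of girth larger than $2K$, with weights $\pm\beta/\sqrt\Delta$ chosen in any way. For $k\le K$, the diagonal of $w^k$ is $c_k+\mathcal O(1/\Delta)$, and its entries at distance $r$ are $\mathcal O(\Delta^{-r/2})$. So $D_K=\mathcal O(N/\Delta)$, and the same bound holds for each such network. For maximum cuts, the zero temperature counterpart is in (El Alaoui et al., 2023).

*Orthogonal weights.* Let $w=\beta U$, where $U$ is symmetric and orthogonal and $\max|U_{ij}|\to0$. This includes normalized symmetric Hadamard matrices and the sine model of (Marinari et al., 1994). Such a sequence is regular for $\rho=\frac12(\delta_\beta+\delta_{-\beta})$, and

$$R(\chi)=\frac{\sqrt{1+4\beta^2\chi^2}-1}{2\chi}.$$

With $u=2\beta\chi$, the condition of theorem 5 reads $1-(1+u^2)^{-1/2}\le u/\beta$. It holds for $\beta\le3$, because $(3-u)^2(1+u^2)\le9$ on $[0,3]$. Hence the replica formula (16) of Marinari et al. is a lower bound for all these deterministic matrices up to $\beta=3$.

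There are limitations. The constants $K$ and $C$ come from a compactness argument, so we have no rate of convergence and make no claim about networks of practical size. The bounds hold for all thresholds but do not exploit them. They are uninformative for strongly inhomogeneous weights, where $D_K$ is large. For a general spectrum at low temperature, we do not know whether $V(\rho)$ is the best constant in (4).

## APPENDIX

### Proof of lemma 4

For diagonal $a,a'$, Cauchy-Schwarz gives $[aWa']_4^2\le[a^2Wa'^2]_4[W]_4$. So it is enough to treat

$$W=b_0a_1b_1\cdots a_nb_n,$$

with spectral letters $b_r$ and diagonal letters $a_r$. We use induction on $n$. The case $n=0$ is regularity.

Write $W=X_ra_rY_r$. Both $X_r$ and $Y_r$ are flat by induction. Let $J_r$ be the Jacobian of the diagonal of $a_r$ with respect to $\xi=(\xi_1,\dots,\xi_{j-1})$. We treat the fluctuation and the mean of $W$ separately.

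*The fluctuation.* The Gaussian Poincaré inequality in $L^4$ states that $\mathbb E(F-\mathbb EF)^4\le C_0\mathbb E\|\nabla F\|^4$, with an absolute constant $C_0$ (Pisier, 1986). The gradient of $W_{ik}$ is a sum over $r$ of vectors $J_r^Tu^{ik}$, where $u^{ik}_l=(X_r)_{il}(Y_r)_{lk}$.

Fix $r$, drop it from the notation, and put $\Gamma=JJ^T$. Jensen's inequality gives

$$\|J^Tu\|^4=(u^T\Gamma u)^2\le\|u\|^3(u^T\Gamma^4u)^{1/2}.$$

Moreover

$$\|u^{ik}\|^2=\big((X\circ X)(Y\circ Y)\big)_{ik},\qquad\sum_{ik}u^{ik}(u^{ik})^T=(X^TX)\circ(YY^T).$$

By Cauchy-Schwarz,

$$\frac1N\mathbb E\sum_{ik}\|J^Tu^{ik}\|^4\le\big[(X\circ X)(Y\circ Y)\big]_3^{3/2}\ \tau\Big(\Gamma^4\big((X^TX)\circ(YY^T)\big)\Big)^{1/2}.$$

The first factor tends to zero, since $X\circ X$ is negligible. The second is bounded by tameness. So $W-\mathbb EW$ is flat.

*The mean.* Let $\xi^t=t\xi+\sqrt{1-t^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$. For polynomials $F$ and $F'$,

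$$\operatorname{Cov}(F,F')=\int_0^1\mathbb E\,\nabla F(\xi^t)\cdot\nabla F'(\xi)\,dt.$$

We apply this to $(a_1)_{ll}$ and $(Y_1)_{lk}$. For $r\ge2$ write $Y_1=U_ra_rY_r$, and put $\Gamma_{r,t}=J_1(\xi^t)J_r(\xi)^T$. Then

$$\mathbb EW=b_0(\mathbb Ea_1)(\mathbb EY_1)+\sum_{r=2}^n\int_0^1b_0\,\mathbb E\big[(\Gamma_{r,t}\circ U_r)Y_r\big]\,dt.$$

The matrix $\mathbb Ea_1$ is negligible by (H$_{j-1}$). Each $U_r$ is flat by induction, and $\Gamma_{r,t}$ is tame uniformly in $t$. So every term is negligible, and $W$ is flat. ∎

### Monotonicity of $S$

First let $\gamma$ be any step distribution function equal to one on $[q_*,1]$. On an interval where $\gamma$ is constant, $e^{\gamma\Phi}$ solves the backward heat equation, and $x_q$ is the corresponding Doob transform of Brownian motion. Its density is therefore $e^{\gamma\Phi}r$, where $r$ solves the forward heat equation.

At a jump of $\gamma$ of size $\alpha>0$, the function $r$ is multiplied by the even log-concave function $e^{-\alpha\Phi}$. It starts as a point mass at zero, and Gaussian convolution preserves log-concavity. So $r$ stays even and log-concave.

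Thus $y_0=x_{q_*}$ has density $r_0(y)\cosh y$, with $r_0$ even and log-concave. In the same way $y_t$ has density $r_t(y)\cosh y$, where $r_t$ is even and log-concave, and hence nonincreasing in $|y|$. Itô's formula gives

$$S'(t)=\int f(y)\,r_t(y)\,dy,\qquad f=4\operatorname{sech}^3-6\operatorname{sech}^5.$$

The function $f$ is negative on an interval $(-y_*,y_*)$ and nonnegative outside it. Also $\int f=2\pi-9\pi/4<0$. Hence $S'(t)\le r_t(y_*)\int f\le0$.

Finally, approximate the minimizer in $L^1$ by such step functions. Then $\Phi_x$ converges uniformly, and $x_{q_*}$ converges by Gronwall's inequality. So $S(t)$ converges for every $t$, and the limit is nonincreasing. ∎
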